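# On the Optimal Size of Distilled Sets: Degrees of Freedom per Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

A distilled set replaces a training set by a few synthetic examples that lead to the same model. Maalouf et al. showed that ridge regression on $N$ random Fourier features can be reproduced from $N+1$ examples, where $N$ is nearly linear in the effective degrees of freedom $d_\lambda$. We determine what governs the optimal size, for every feature map and every set of admissible synthetic inputs, including discrete ones.

For each subspace of the feature space, divide its dimension by the information that one input can transmit through it under small Gaussian noise. By counting, the largest such ratio bounds the size from below, up to a logarithm. We prove that this bound is always attained, up to a factor $N^{o(1)}$ in the size and $O(\log N)$ in the bit length of the labels.

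For Gaussian random features of the Gaussian kernel, it follows that about $d_\lambda/b$ examples suffice from any polynomially separated pool of $e^b$ inputs. The main tool is a new approximation theorem: every vector is close to a linear combination of $N^{o(1)}$ points in the support of any symmetric isotropic subgaussian distribution.

## 1 Introduction

Dataset distillation [2] looks for a small synthetic training set that can stand in for a large one. Several successful methods reduce this task to ridge regression with a kernel or with neural features [3, 4, 5]. Maalouf, Tukan, Loo, Hasani, Lechner and Rus [1] asked how large a distilled set has to be, and why some distillation problems are easier than others. They gave a sufficient size of order $d_\lambda\log d_\lambda$ and left tight bounds open.

Their construction fixes the synthetic inputs and solves for the labels, so it takes no advantage of the choice of inputs. We determine how much that choice is worth.

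**The optimal size is the number of degrees of freedom per bit, in the worst subspace.** Suppose that one input can write $h$ bits into a $v$-dimensional subspace of the feature space. Then about $v/h$ inputs are needed to control that subspace. In Section 4 we prove that there is no other obstruction, up to a subpolynomial factor (Theorem 4). The feature map need not be smooth, random or generic. The admissible inputs may be quantized images, token strings, or the outputs of a generator.

**The formula gives explicit, nearly tight sizes.** In Section 5 we evaluate it in two cases. With Gaussian random features, error $O(\lambda)$ takes about $d_\lambda/b$ examples from an arbitrary separated pool of $e^b$ inputs. With the exact Gaussian kernel, the predictions on $n$ random $d$-bit strings can be reproduced from $n^{1+o(1)}/d$ strings that are themselves binary.

## 2 Related work

**Coresets.** Sampling $O(d_\lambda\log d_\lambda)$ training inputs by ridge leverage scores gives a Nyström approximation of kernel ridge regression (KRR) with error $O(\lambda)$ [6]. Whether synthesis improves on selection is still debated empirically [7]. In our framework, selection is the case in which the admissible inputs are the training inputs.

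**Dataset distillation.** Following [1], Chen, Huang and Weng [8] showed that one example per class suffices for linear and surjective feature maps. For general maps their bound is the feature dimension. Kinoshita, Nishikawa and Toyoizumi [9] analyze tasks with low-dimensional structure. Bao et al. [10] measure distilled sets in bits and optimize this cost empirically. None of these works characterizes the optimal size for a general feature map.

**From dataset distillation to sparse approximation.** A distilled set is a sparse linear combination of feature vectors. When these vectors form an algebraic variety or an analytic family, the number of terms can be studied through tangent spaces. This is the approach to generic rank [11] and to the memory capacity of smooth networks [12]. A discrete set has no tangent spaces. For dictionaries with independent Gaussian entries, the counting bound is attained by sparse regression codes [13]. For arbitrary dictionaries, Maurey's sampling argument [14] bounds the number of terms by an atomic norm, which can be far from the counting bound.

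We borrow several ideas. Our subspace condition and change of coordinates are modeled on Forster's transform [15] and the Brascamp–Lieb finiteness criterion [16]. We use Maurey's sampling, and Pisier's method for isolating the linear part of a function of a Gaussian vector [17]. We work with the convex order, whose connection to subgaussian vectors was established by van Handel [18]. Hua, Song and Tudose [19] used that connection to solve Talagrand's convexity problem, which concerns sums of sets of constant Gaussian measure. Our sets are finite, and we need arbitrarily accurate approximation.

**Goal.** We seek a single quantity, defined through one synthetic example at a time, that bounds the size of a distilled set from both sides.

## 3 Background

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathbf I$ for the identity, and $P_V$ for the orthogonal projection onto $V$. For a random vector, $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The letter $G$, with or without decorations, denotes a standard Gaussian vector. Mutual information $I(\cdot\,;\cdot)$ is in nats. The letters $C,c$ denote positive absolute constants.

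An *$(m,B)$-combination* of a set $\mathcal A$ is a vector $\sum_{j=1}^m\alpha_ja_j$ with $a_j\in\mathcal A$ and $\|\alpha\|_1\le B$.

### 3.1 Ridge regression on a distilled set

**Assumption 1.** The set $\mathcal S$ of admissible inputs is finite. The feature map $\phi:\mathcal S\to\mathbb R^N$, where $N\ge2$, satisfies $|\phi(s)|\le1$.

A distilled set consists of inputs $s_1,\dots,s_m\in\mathcal S$ and labels $y_S\in\mathbb R^m$. Let $\mathbf K_S$ be the Gram matrix of its features. The minimizer of $\frac1m\sum_j((y_S)_j-\langle\beta,\phi(s_j)\rangle)^2+\lambda|\beta|^2$ is

$$\beta_S=\sum_{j=1}^m\alpha_j\phi(s_j),\qquad\text{where}\quad y_S=(\mathbf K_S+m\lambda\mathbf I)\alpha. \tag{1}$$

Every $\alpha$ arises from exactly one label vector, and

$$\lambda\|\alpha\|_1\le\|y_S\|_\infty\le(1+m\lambda)\|\alpha\|_1. \tag{2}$$

So distilling a solution $\beta$ means approximating it by an $(m,B)$-combination of $\phi(\mathcal S)$, and $B$ controls the range of the labels. If the features of the original training inputs span $\mathbb R^N$, then every $\beta$ is the solution for some original labels.

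**The role of the assumption.** The main theorem does not depend on $|\mathcal S|$. A continuous feature map on a compact domain is therefore covered by passing to a fine net.

**Connection to exact KRR.** For a kernel with $|k|\le1$, KRR on a distilled set returns $\sum_j\alpha_jk(s_j,\cdot)$, with $\alpha$ and $y_S$ related as in (1). Given training inputs $x_1,\dots,x_n$, take $N=n$ and $\phi(s)=n^{-1/2}(k(s,x_i))_{i\le n}$. Distance in $\mathbb R^N$ is then the root mean square difference between predictions.

**Definition 2.** For a finite set $\mathcal A$ in a Euclidean space and $\delta>0$, let

$$\operatorname{cap}_\delta(\mathcal A,V)=\max_Y\, I\big(Y;P_V(Y+\delta G)\big),\qquad D_\delta(\mathcal A)=\sup_{V\ne\{0\}}\frac{\dim V}{\operatorname{cap}_\delta(\mathcal A,V)}.$$

Here $Y$ ranges over $\mathcal A$-valued random vectors independent of $G$, and $V$ ranges over linear subspaces.

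### 3.2 Gaussian comparison

We write $X\preceq_{\rm cx}X'$ if $\mathbb Ef(X)\le\mathbb Ef(X')$ for all convex $f$. We write $\|X\|_g\le s$ if $\mathbb Ef(X)\le\mathbb Ef(sG)$ for all *even* convex $f$. For symmetric $X$, this is the same as $X\preceq_{\rm cx}sG$. Jensen's inequality gives the following facts.

- $\|X+X'\|_g\le\|X\|_g+\|X'\|_g$, whatever the dependence between $X$ and $X'$.
- A bound $\|X\|_g\le s$ is preserved by linear contractions, conditional expectations, mixtures, and multiplication by an indicator.
- If $X_1,\dots,X_L\preceq_{\rm cx}G$ are independent, then $\sum_iX_i\preceq_{\rm cx}\sqrt L\,G$.
- In $\mathbb R^N$, $\|X\|_2\le\sqrt N\|X\|_g$ and $\|X\|_g\le2\sup|X|$.

For the last inequality, note that $\mathbb E[G\mid\operatorname{sign}\langle G,u\rangle]=\pm\sqrt{2/\pi}\,u$ for a unit vector $u$.

**Theorem 3 (Known results).**

(a) *(Strassen [20].) If $X\preceq_{\rm cx}G$, there is a coupling with $\mathbb E[G\mid X]=X$.*

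(b) *(Talagrand [21], applied conditionally on $X$.) For any jointly distributed $X$ and $G$, there is a standard Gaussian $G^\circ$, independent of $X$, with $\|G-G^\circ\|_2^2\le2I(X;G)$. In particular, $\|\mathbb E[G\mid X]\|_2^2\le2I(X;G)$.*

(c) *(The matrix I-MMSE identity [22].) Let $Y$ have law $\mu$ on a fixed finite set, and put $I_\mu(M)=I(Y;M^{1/2}Y+G)$ for $M\succeq0$. This function is continuous, and nondecreasing in $M$. At $M\succ0$ its gradient is $\frac12\Sigma_\mu(M)$, where $\Sigma_\mu(M)=\mathbb E\operatorname{Cov}(Y\mid M^{1/2}Y+G)$ is continuous in $(\mu,M)$.*

## 4 Main result: on the optimal size of distilled sets

**Theorem 4 (Counting is the only obstruction).** *Under Assumption 1, let $\mathcal A=\pm\phi(\mathcal S)$ and $\delta,\varepsilon\in(0,\frac12]$.*

(i) *Suppose that $D_\delta(\mathcal A)\le D$, where $D\ge1$, and put $\ell=\log(2ND/\delta)$. Then every $\beta$ with $|\beta|\le1$ is within $\varepsilon$ of an $(m,B)$-combination of $\mathcal A$ with*

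$$m\le D\cdot\ell^{C}e^{C\sqrt{\log N\log\ell}}\log\frac1\varepsilon,\qquad B\le e^{C\ell\log N}.$$

(ii) *Suppose that every $\beta$ with $|\beta|\le1$ is within $\frac12$ of an $(m,B)$-combination of $\mathcal A$, where $B\le1/(\delta\sqrt N)$. Then*

$$m\ge\frac{c\,D_\delta(\mathcal A)}{\log(N/\delta)}.$$

### Proof of (i)

We first construct a random combination of $D\ell^{O(1)}$ feature vectors that is subgaussian and nearly isotropic in suitable coordinates (Lemmas 5–7). We then show that $N^{o(1)}$ values of any such random vector suffice to approximate every target (Lemmas 8 and 9).

**Lemma 5 (Isotropic position).** *Let $\mathcal A$ be a finite subset of the unit ball of $\mathbb R^v$ with $D_\delta(\mathcal A)\le D$, where $D\ge1$ and $\delta\le\frac12$. Put $J=\lceil\log_2 8v\rceil$ and $\kappa=72JD\log_2(1/\delta)$. There are a matrix $T\succ0$ and a symmetric random vector*

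$$W=\tfrac16(2\delta^2)^{j/2}(Y-Y'),\qquad Y,Y'\in\mathcal A,\quad j\in\{0,\dots,J-1\},$$

*such that $TW\preceq_{\rm cx}G$ and $\operatorname{Cov}(TW)=\mathbf I/\kappa$. Moreover, $\|T^{-1}\|\le\sqrt\kappa$ and $\|T\|\le\delta^{-\log_24v}$, and at least half of the eigenvalues of $T$ are at most $\delta^{-3}$.*

*Proof.* Let $\theta=\delta^{-2}$, and define $a\in(0,\frac12]$ by $\theta^a=2$. Write $\Gamma(M)=\max_\mu I_\mu(M)$, the maximum being over laws on $\mathcal A$, and write $M_j=\theta^{-j}M$. On the compact set $0\preceq M\preceq\theta^J\mathbf I$, consider

$$F(M)=\frac1{4D}\operatorname{tr}M^a-\sum_{j=0}^{J-1}2^j\,\Gamma(M_j).$$

Suppose that $M$ has $r$ eigenvalues at least $\theta^{j+1}$. Then $M_j\succeq\theta P_V$ for some $r$-dimensional $V$, so $\Gamma(M_j)\ge\operatorname{cap}_\delta(\mathcal A,V)\ge r/D$. For each eigenvalue $\sigma\le\theta^J$, the sum of $2^j$ over those $j\ge0$ with $\theta^{j+1}\le\sigma$ is at least $\sigma^a/2-1$. Therefore

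$$F(M)\le\frac1D\Big(v-\frac14\operatorname{tr}M^a\Big).$$

Now let $M$ maximize $F$. Since $F(0)=0$, we obtain

$$\operatorname{tr}M^a\le4v<2^J, \tag{3}$$

and so $M\prec\theta^J\mathbf I$. Also $M\succ0$. Otherwise, adding $tuu^\top$ for a unit vector $u\in\ker M$ would increase the first term of $F$ by $t^a/(4D)$ and the sum by only $O(t)$.

The maximizer is thus interior. By Theorem 3(c), every symmetric matrix $H$ satisfies

$$\frac a{2D}\operatorname{tr}(HM^{a-1})\le\sum_j(2/\theta)^j\max_\mu\operatorname{tr}\big(H\Sigma_\mu(M_j)\big).$$

The right side is the support function of a compact convex set. By separation, there are finite convex combinations $\bar\Sigma_j$ of the matrices $\Sigma_\mu(M_j)$ such that

$$\frac a{2D}M^{a-1}=\sum_j(2/\theta)^j\,\bar\Sigma_j. \tag{4}$$

Draw $j$ uniformly, draw $\mu$ according to the weights defining $\bar\Sigma_j$, and draw $Y\sim\mu$. Let $O=M_j^{1/2}Y+G$, and let $Y'$ be a conditionally independent copy of $Y$ given $(j,\mu,O)$. This defines $W$, which is symmetric. Put $T=M^{(1-a)/2}$. Given $j$, the covariance of $Y-Y'$ is $2\bar\Sigma_j$, so (4) yields

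$$\operatorname{Cov}(TW)=\frac a{36JD}\mathbf I=\frac{\mathbf I}\kappa.$$

For the domination, fix $j$ and $\mu$. Then $6TW=M_j^{(1-a)/2}(Y-Y')$. The pair $(Y',O)$ has the same law as $(Y,O)$, so $G'=O-M_j^{1/2}Y'$ is standard Gaussian, and

$$M_j^{1/2}(Y-Y')=G'-G.$$

Let $P$ be the spectral projection of $M_j$ onto $[1,\infty)$. Since $PM_j^{-a/2}$ is a contraction, $\|6PTW\|_g\le2$. Since $(\mathbf I-P)M_j^{(1-a)/2}$ is a contraction and $|Y-Y'|\le2$, we have $\|6(\mathbf I-P)TW\|_g\le4$. Hence $\|TW\|_g\le1$.

Finally, $T^{-2}=\kappa\operatorname{Cov}W\preceq\kappa\mathbf I$. By (3), $\|M\|\le\theta^{\log_24v}$, and at least half of the eigenvalues of $M$ are at most $\theta^3$. The bounds on $T$ follow. ∎

The next lemma is Pisier's argument [17], written as a coupling.

**Lemma 6 (Linearization).** *Let $W\preceq_{\rm cx}G$ be symmetric in $\mathbb R^v$, with covariance $\mathbf I/\kappa$. For every integer $p\ge1$, there are $0<\rho\le2p\kappa$ and a coupling of $W$ with $G$ such that*

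$$\|G-\rho\,\mathbb E[W\mid G]\|_2\le2p\,2^{-p}\sqrt{\kappa v}.$$

*Proof.* Start with Strassen's coupling and put $u(g)=\mathbb E[W\mid G=g]$. Let $u=\sum_ku_k$ be its Hermite expansion. Since $\mathbb EWG^\top=\mathbb EWW^\top$, we have $u_1(g)=g/\kappa$. Also $\sum_k\|u_k(G)\|_2^2\le v/\kappa$.

Bernstein's inequality gives $|f'(0)|\le2p\max_{|t|\le1/2}|f(t)|$ for polynomials $f$ of degree at most $p$. By Hahn–Banach, there is a signed measure $\nu$ on $[-\frac12,\frac12]$, of total variation $\|\nu\|\le2p$, with $\int f\,d\nu=f'(0)$ for all such $f$.

Draw $t$ from $|\nu|/\|\nu\|$, and set $G_t=tG+\sqrt{1-t^2}\,G'$, with $t,G,G'$ independent. Draw $\widetilde W$ given $G_t$ from Strassen's coupling, and multiply it by the sign of $\nu$ at $t$. Since $G_t$ is independent of $t$, the result has the law of $W$. In this new coupling,

$$\|\nu\|\,\mathbb E[W\mid G]=\sum_k\Big(\int t^k\,d\nu\Big)u_k(G)=\frac G\kappa+\sum_{k>p}\Big(\int t^k\,d\nu\Big)u_k(G).$$

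Each remaining integral is at most $2p\,2^{-p}$ in absolute value. Take $\rho=\kappa\|\nu\|$ and use orthogonality. ∎

We now group the feature vectors into blocks, each of which can transmit a constant amount of information per dimension.

**Lemma 7 (Capacity adds up).** *Under the hypotheses of (i), there is a finite set $\mathcal B$ of $(q,1)$-combinations of $\mathcal A$, with $q\le CD\ell^4$, such that $D_{\delta'}(\mathcal B)\le8$ for some $\delta'\in[e^{-C\ell},\frac12]$.*

*Proof.* Fix a subspace $V$ of dimension $v$. Inside $V$, the set $P_V\mathcal A$ satisfies the hypothesis of Lemma 5. That lemma gives $T$, $W$ and $\kappa\le CD\ell^2$.

Apply Lemma 6 to $TW$, with $p=O(\log\kappa)$ so large that its error is at most $\sqrt v/4$. Let $Z$ be the average of $L=\lceil64p^2\kappa\rceil$ copies of $W$ that are conditionally independent given $G$. Then

$$\|G-\rho TZ\|_2^2\le\frac v{16}+\frac{\rho^2v}{\kappa L}\le\frac v8.$$

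Let $P$ project onto the eigenvectors of $T$ with eigenvalue at most $\delta^{-3}$, and let $v'\ge v/2$ be its rank. Set $\delta'=c\delta^3/(D\ell^3)$, so that $\delta'\le\delta^3/(2\rho)$. Observe $O=Z+\delta'G'$ in $V$, with independent noise. The vector $\rho TPO$ estimates $PG$ with mean square error at most $v/8+v'/4\le v'/2$. Hence $\|\mathbb E[G\mid O]\|_2^2\ge v'/2$. Data processing and Theorem 3(b) give

$$I(Z;O)\ge I(G;O)\ge v/8.$$

Each value of $Z$ is the projection onto $V$ of a $(2L,1)$-combination of $\mathcal A$. Let $\mathcal B$ consist of these combinations, for all $V$. Their coefficients have the form $\pm(2\delta^2)^{j/2}/(6L)$, with $j$ and $L$ bounded integers, so $\mathcal B$ is finite. ∎

At this point we can approximate a typical Gaussian target to constant relative error. The difficulty is to iterate. The residual is short, but it may point in directions that are hard to represent. The next lemma splits it into a part that is small in $\|\cdot\|_g$ and a part that is small in $\|\cdot\|_2$. The key point is that the second part is small compared with $\|X\|_2$, even when $\|X\|_2$ is already far below $\sqrt N\|X\|_g$.

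**Lemma 8 (Splitting the residual).** *Let $W\preceq_{\rm cx}G$ be symmetric in $\mathbb R^N$, with covariance $\mathbf I/\kappa$. Let $p,L\ge1$ be integers, and put $Q=12p\kappa$. Every random vector $X$ with $\|X\|_g\le s$ can be written, on an extended probability space, as*

$$X=Z+R+X'+\Delta,$$

*where $Z$ is an $(L,Qs)$-combination of the support of $W$, and*

$$\|R\|_g\le\frac{Qs}{\sqrt L},\qquad\|X'\|_g\le Qs,\qquad\|X'\|_2\le\frac{Q\|X\|_2}{\sqrt L},\qquad\|\Delta\|_2\le Q\,2^{-p}\sqrt N\,s.$$

*Proof.* Note that $\kappa\ge1$. We may assume that $X$ is symmetric: multiply it by an independent sign, decompose, and multiply all terms by that sign again.

Let $Y=(X/s+G_0)/\sqrt2$, with $G_0$ independent of $X$. Then $Y\preceq_{\rm cx}G$ and $I(X;Y)\le\|X\|_2^2/(2s^2)$. Build a Markov chain

$$X\to Y\to G\to W\to G^*.$$

Here $(Y,G)$ and $(W,G^*)$ are Strassen couplings, and $(G,W)$ is the coupling of Lemma 6. We have $\mathbb E[G\mid X]=X/(\sqrt2s)$. With $\gamma=\sqrt2\rho\le Q/4$, Lemma 6 therefore gives

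$$X=\gamma s\,\mathbb E[W\mid X]+\Delta,\qquad\|\Delta\|_2\le Q\,2^{-p}\sqrt N\,s. \tag{5}$$

By data processing, $I(X;G^*)\le\|X\|_2^2/(2s^2)$. Theorem 3(b) provides $G^\circ$, independent of $X$, with $\|G^*-G^\circ\|_2\le\|X\|_2/s$. Define

$$W^\circ=\mathbb E[G^\circ\mid X,W],\qquad\xi=W-W^\circ=\mathbb E[G^*-G^\circ\mid X,W].$$

By Jensen's inequality, $W^\circ\preceq_{\rm cx}G$ holds *conditionally on $X$*. In particular, $\mathbb E[W^\circ\mid X]=0$. Also $\|\xi\|_2\le\|X\|_2/s$ and $\|\xi\|_g\le2$.

Take $L$ conditionally independent copies of $(W,W^\circ,\xi)$ given $X$, and set

$$Z=\frac{\gamma s}L\sum_iW_i,\qquad R=-\frac{\gamma s}L\sum_iW_i^\circ,\qquad X'=-\frac{\gamma s}L\sum_i\big(\xi_i-\mathbb E[\xi\mid X]\big).$$

Their sum is $\gamma s\,\mathbb E[\xi\mid X]=\gamma s\,\mathbb E[W\mid X]$, as (5) requires. Conditional independence gives $\|R\|_g\le\gamma s/\sqrt L$ and $\|X'\|_2\le\gamma s\|\xi\|_2/\sqrt L$. The triangle inequality gives $\|X'\|_g\le4\gamma s$. ∎

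**Lemma 9 (Subgaussian supports span with few terms).** *Let $W$ be as in Lemma 8, with $N\ge2$. Put $p=\lceil C_0\log(2\kappa N)\rceil$ for a large absolute constant $C_0$, and $Q=12p\kappa$. Every $x\in\mathbb R^N$ is within $|x|/2$ of a $(\Lambda,\Lambda|x|)$-combination of the support of $W$, where*

$$\Lambda\le Q^Ce^{C\sqrt{\log N\log Q}}.$$

*Proof.* Let $J=\lceil\sqrt{\log(100N)/\log Q}\,\rceil$ and $L=\lceil Q^{2J+2}\rceil$. Then

$$(Q/\sqrt L)^J\le Q^{-J^2}\le\frac1{100N},\qquad Q^J\le Qe^{\sqrt{\log(100N)\log Q}}\le100NQ^2.$$

We choose $C_0$ so that $2^p\ge200NQ^J$.

*One stage.* Given $X_0$ with $\|X_0\|_g\le s$, apply Lemma 8 successively $J$ times. This gives

$$X_i=Z_i+R_i+X_{i+1}+\Delta_i\quad(0\le i<J),\qquad\|X_i\|_g\le Q^is.$$

Put $R=\sum_iR_i$ and $U=X_J+\sum_i\Delta_i$, so that $X_0=\sum_iZ_i+R+U$. Since $Q\ge12$,

$$\|R\|_g\le\frac{2Q^Js}{\sqrt L}\le\frac s4,\qquad\|U\|_2\le\Big(\big(Q/\sqrt L\big)^J+2Q^J2^{-p}\Big)\sqrt N\,s\le\frac s{50\sqrt N}.$$

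Say that the stage *fails* if $|U|>s/8$. By Markov's inequality, this has probability at most $1/(39N)$. Define the next target as

$$X^+=R+U\,\mathbf 1_{\{|U|\le s/8\}}.$$

Then $\|X^+\|_g\le s/2$, and $X_0=\sum_iZ_i+X^+$ unless the stage fails.

*Iteration.* Start from the deterministic target $x\ne0$, with $s=2|x|$. Run $n_0=\lceil\log_2(8\sqrt N)\rceil$ stages, continuing with $X^+$ whether or not a stage fails. The last target $X$ satisfies $\|X\|_2\le\sqrt N\|X\|_g\le|x|/4$. So $|X|\le|x|/2$ with probability at least $3/4$. The probability that some stage fails is at most $n_0/(39N)<1/4$.

Hence, for some outcome, the sum of all the vectors $Z_i$ is within $|x|/2$ of $x$. This sum has $n_0JL$ terms, and its coefficients have total absolute value at most $8Q^J|x|$. ∎

To finish the proof of (i), take $\mathcal B$ from Lemma 7 and apply Lemma 5 to it, with parameters $8$ and $\delta'$. We obtain $T$ and $W$ with

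$$\kappa\le C\ell^2,\qquad\|T^{-1}\|\le C\ell,\qquad\|T\|\le e^{C\ell\log N}.$$

Every value of $W$ is a $(2q,1)$-combination of $\mathcal A$.

Lemma 9 applies to $TW$ with $Q\le C\ell^3$, so $\Lambda\le\ell^Ce^{C\sqrt{\log N\log\ell}}$. Apply it to $T\beta$ and then to the successive residuals, $t$ times in all. This produces a $(2q\Lambda t,\,2\Lambda\|T\|)$-combination $z$ of $\mathcal A$ with

$$|\beta-z|\le2^{-t}\,\|T\|\,\|T^{-1}\|.$$

Taking $t=\lceil\log_2(1/\varepsilon)+C\ell^2\rceil$ proves (i).

### Proof of (ii)

Fix a subspace $V$ of dimension $v$ and a unit vector $u\in V$. Since $u$ can be approximated, some $a\in\mathcal A$ has $|\langle u,a\rangle|\ge1/(2B)\ge\delta/2$. Transmitting $\pm a$ shows that $\operatorname{cap}_\delta(\mathcal A,V)\ge c$. In particular $D_\delta(\mathcal A)\le CN$, so we may assume that $m\le N$.

Let $G$ be standard Gaussian in $V$. Approximate $G/|G|$, and round the coefficients toward zero to multiples of $1/(4m)$. This gives an $(m,B)$-combination $\sum_j\alpha_ja_j$ within $3/4$ of $G/|G|$. There are finitely many such combinations, so the choice can be made measurably. With independent noises $G_j$, put

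$$O_j=P_V(a_j+\delta G_j),\qquad Z=\sum_j\alpha_jO_j.$$

Then $\mathbb E\langle G,Z\rangle\ge\frac14\mathbb E|G|\ge c\sqrt v$, while $\|Z\|_2\le\frac74+B\delta\sqrt v\le3$. Cauchy–Schwarz and Theorem 3(b) give $I(G;Z)\ge cv$. The $O_j$ are outputs of a memoryless channel, so

$$cv\le I(G;\alpha,O_1,\dots,O_m)\le m\log(8mB+1)+m\operatorname{cap}_\delta(\mathcal A,V).$$

Since the capacity is at least $c$, the right side is at most $Cm\log(N/\delta)\operatorname{cap}_\delta(\mathcal A,V)$. Taking the supremum over $V$ completes the proof of Theorem 4. ∎

**Remark 10.** Suppose that $D$, $1/\delta$, $1/\varepsilon$ and $1/\lambda$ are polynomial in $N$, and that $\lambda\le1$. By (2), the theorem then says the following.

- $D_\delta/O(\log N)$ examples are necessary if the labels are bounded by $\lambda/(\delta\sqrt N)$.
- $\max(1,D_\delta)\,e^{O(\sqrt{\log N\log\log N})}$ examples suffice, with labels of $O(\log^2N)$ bits.

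The proof of (ii) shows that $D_\delta\le CN$ whenever every unit vector has inner product at least $\delta$ with some element of $\mathcal A$.

**Remark 11.** Every centered $1$-subgaussian vector is dominated by $CG$ in the convex order [18]. So Lemma 9, after rescaling, applies to every symmetric isotropic distribution with bounded subgaussian constant.

## 5 Case study

Both examples come with a lower bound that holds for labels of any size. Suppose that $|\mathcal S|=e^b\ge2$. The prediction vectors of distilled sets of size $m$ lie in at most $e^{mb}$ subspaces $V_j$, each of dimension at most $m$. If these subspaces approximate every point of a centered $r$-dimensional ball to within half its radius, then

$$m\ge cr/b. \tag{6}$$

Indeed, for $G$ in the span of the ball, $\frac12\mathbb E|G|\le\mathbb E\max_j|P_{V_j}G|\le\sqrt m+\sqrt{2mb}$.

### 5.1 The Gaussian kernel with arbitrary admissible inputs

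Let $k(x,x')=e^{-|x-x'|^2/2}$, with reproducing kernel Hilbert space $\mathcal H$. Let $\mathbf K$ be the kernel matrix of arbitrary training inputs $x_1,\dots,x_n$. For $\lambda\in(0,1]$, put $d_\lambda=\operatorname{tr}\mathbf K(\mathbf K+n\lambda\mathbf I)^{-1}$.

The learner uses Gaussian random features [23]: $\psi=N^{-1/2}(g_1,\dots,g_N)$, where the $g_i$ are independent centered Gaussian processes with covariance $k$. As in the feature-space statement of [1], the distilled set is built for the features that were drawn.

**Corollary 12.** *Fix $A\ge1$, and let $N\ge C(1+d_\lambda)$. Let $\mathcal S$ be any set of $e^b$ points with pairwise distances in $[N^{-A},N^A]$, where $\log N\le b\le N$. The following holds with probability at least $0.9$. For every KRR solution $f$ with $\|f\|_{\mathcal H}\le1$, there is a distilled set in $\mathcal S$ of size at most*

$$\frac{N^{1+o(1)}}b\log\frac2\lambda$$

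*whose ridge predictor $f_S$ satisfies $\frac1n\sum_i|f(x_i)-f_S(x_i)|^2\le3\lambda$. Conversely, this guarantee requires size $cr/b$, where $r$ counts the eigenvalues of $\mathbf K/n$ that are at least $12\lambda$.*

For the usual polynomially or exponentially decaying spectra, $r$ has the order of $d_\lambda$. The bounds then match up to the factor $d_\lambda^{o(1)}\log(2/\lambda)$.

*Proof.* The converse is (6). We prove the upper bound in three steps.

*Reduction to feature space.* Let $\Psi$ be the $n\times N$ feature matrix of the training inputs. For a Gaussian vector whose covariance has norm at most $1$ and trace $d_\lambda$, the sample covariance of $N$ copies has expected error at most $C(\sqrt{d_\lambda/N}+d_\lambda/N)$ in operator norm [24]. So with probability at least $0.95$,

$$\tfrac12(\mathbf K+n\lambda\mathbf I)\preceq\Psi\Psi^\top+n\lambda\mathbf I\preceq\tfrac32(\mathbf K+n\lambda\mathbf I).$$

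Writing $\mathbf f=(f(x_i))_i$, we get

$$\min_\beta\ \tfrac1n|\mathbf f-\Psi\beta|^2+\lambda|\beta|^2=\lambda\,\mathbf f^\top(\Psi\Psi^\top+n\lambda\mathbf I)^{-1}\mathbf f\le2\lambda.$$

Since $\|\Psi\|^2\le3n$, it suffices to approximate the minimizer, which has $|\beta|\le\sqrt2$, to within $c\sqrt\lambda$.

*A well-conditioned pool.* The covering number of $\mathcal S$ grows from $1$ to $e^b$ over $O(A\log N)$ dyadic scales. Hence some ball of radius $\rho\ge N^{-A}/2$ contains a $\rho/2$-separated subset $\mathcal S_0\subseteq\mathcal S$ with

$$b_0:=\log|\mathcal S_0|\ge\frac{cb}{A\log N}.$$

If $b_0\le2\log8N$, then $b=N^{o(1)}$. In that case any $N$ admissible inputs suffice, because their features almost surely form a basis. So assume that $b_0>2\log8N$.

Take any $2N+1$ points of $\mathcal S_0$, and write them as $\rho z_i$ relative to the center of the ball. Their kernel matrix has entries $w_iw_je^{\rho^2\langle z_i,z_j\rangle}$, with $e^{-\rho^2/2}\le w_i\le1$. Put $\tau=8\log(4N+2)$. If $\rho^2\ge\tau$, this matrix is at least $\mathbf I/2$ by diagonal dominance. The same calculation gives $[e^{\tau\langle z_i,z_j\rangle}]\succeq\mathbf I/2$.

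Truncating the exponential series at degree $p=\lceil C\tau\rceil$ changes the latter matrix by at most $1/4$ in norm. Every term of the series is positive semidefinite. So for $\rho^2<\tau$ the kernel matrix is at least $\frac14e^{-\tau}(\rho^2/\tau)^p\mathbf I$. In both cases it is at least $\sigma\mathbf I$, where $\sigma=e^{-CA\log^2N}$.

*Capacity.* With probability at least $1-e^{-N}$, we have $|\psi|\le4$ on $\mathcal S$. For each $v\le N$, put $h_v=\min(v,b_0/2)$ and fix $\mathcal S_v\subseteq\mathcal S_0$ of size $\lceil4Ne^{h_v}\rceil$. Let $t=c\sigma/N^2$.

Fix a $v$-dimensional subspace $V$, a point $s\in\mathcal S_v$, and $2N$ other points of $\mathcal S_v$. Given $P_V\psi(s)$, the projected features of the other points are jointly Gaussian, with covariance at least $(\sigma/N)\mathbf I$. The probability that all of them lie within $2t$ of $P_V\psi(s)$ is therefore at most $(Ct^2N/\sigma)^{Nv}$.

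There are at most $C^{Nv}$ choices of points, and the rank-$v$ projections have a $t/8$-net of size at most $(CN/t)^{Nv}$. By a union bound, the following holds with probability at least $0.95$. For every $v$, every $v$-dimensional $V$ and every $s\in\mathcal S_v$, at most $2N$ points $s'\in\mathcal S_v$ satisfy $|P_V(\psi(s)-\psi(s'))|\le t$.

Let $Y=P_V\psi(s)$ for uniform $s\in\mathcal S_v$, let $Y'$ be an independent copy, and put $\delta=t/(4\sqrt N)$. The cutoff-rate bound [25] gives

$$I(Y;Y+\delta G)\ge-\log\mathbb E\,e^{-|Y-Y'|^2/(8\delta^2)}\ge-\log\big(\tfrac12e^{-h_v}+e^{-2N}\big)\ge h_v\ge\frac{vb_0}{2N}.$$

Theorem 4(i) now applies to $\psi/4$, with $D=2N/b_0$ and $\ell=O(A\log^2N)$. ∎

### 5.2 Exact KRR on binary strings

Let $\mathcal S=\{\pm1\}^d$ and $k(s,x)=e^{-|s-x|^2/(2d)}$. No random features are used here.

**Corollary 13.** *Let $2\le d\le n$, and let the rows of $\mathbf X\in\{\pm1\}^{n\times d}$ satisfy $|\langle x_i,x_j\rangle|\le d^{2/3}$ for $i\ne j$. Every prediction vector of root mean square at most $1$ is reproduced, to root mean square error $\varepsilon\le\frac12$, by KRR on at most*

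$$n^{o(1)}\,\frac{\|\mathbf X\|^2}d\,\log\frac1\varepsilon$$

*binary strings. At least $cn/d$ strings are necessary.*

For uniformly random rows and $d\ge\log^4n$, with high probability the hypothesis holds and $\|\mathbf X\|^2=O(n)$.

*Proof.* The lower bound is (6). For the upper bound, note that $\|\mathbf X\|^2\ge n$ and that the $n$ training inputs always suffice. We may therefore assume that $n$ is large and $d\ge e^{\sqrt{\log n}}$.

Let $x^a$ be column $a$ of $\mathbf X$, and put $x^U=\prod_{a\in U}x^a$. All products of vectors are entrywise. With $\tau=\tanh(1/d)$,

$$(k(s,x_i))_{i\le n}=(1+\tau)^{-d}\prod_{a=1}^d(1+\tau s_ax^a).$$

Taking differences in the coordinates of $U$ shows that

$$F_U(s)=x^U\prod_{a\notin U}(1+\tau s_ax^a)$$

is a linear combination of $2^{|U|}$ kernel vectors. Its entries are at most $e$ in absolute value.

Let $q=1+\lceil3\log(2n)/\log d\rceil$. Let $U$ consist of the coordinates that occur an odd number of times in $q$ independent uniform draws. The matrix $\mathbb E\,x^U(x^U)^\top$ has entries $(\langle x_i,x_j\rangle/d)^q$, so it lies between $\mathbf I/2$ and $2\mathbf I$. The same holds with $q-1$ draws. Thus, for every $v$-dimensional $V$ and every fixed sign vector $z$,

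$$v/2\le\mathbb E|P_V(x^Uz)|^2\le2v.$$

Let $s$ be uniform on the cube. Put $O=P_V(F_U(s)+\tau G)$ and $\bar O=O-\mathbb E[O\mid U]$. For $a\notin U$, put $u_a=\mathbb E[s_aO\mid U]=\tau P_V(x^Ux^a)$. Multiplying $x^U$ by $x^a$ with $a\in U$ cancels one of the draws. Hence

$$\mathbb E\sum_{a\notin U}|u_a|^2\ge\tau^2v\Big(\frac d2-2q\Big)\ge\frac{\tau^2vd}4.$$

Parseval's identity on the cube gives

$$\|\bar O\|_2^2\le2v\big((1+\tau^2)^d-1\big)+\tau^2v\le5\tau^2vd.$$

Let $h=I(s;O\mid U)$. Independence of the coordinates and Pinsker's inequality give $\sum_a\|\mathbb E[s_a\mid O,U]\|_2^2\le2h$. Also $\sum_{a\notin U}\langle u_a,w\rangle^2\le\tau^2\|\mathbf X\|^2|w|^2$ for every $w$. By Cauchy–Schwarz,

$$\frac{\tau^2vd}4\le\mathbb E\sum_{a\notin U}\mathbb E[s_a\mid O,U]\,\langle u_a,\bar O\rangle\le\sqrt{2h}\cdot\tau\|\mathbf X\|\cdot\sqrt{5\tau^2vd}.$$

So $h\ge vd/(160\|\mathbf X\|^2)$.

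Apply Theorem 4(i) to the vectors $F_U(s)/(e\sqrt n)$ with $|U|\le q$, taking $\delta=\tau/(e\sqrt n)$ and $D=160\|\mathbf X\|^2/d$. Each of these vectors costs at most $2^q=n^{o(1)}$ strings. ∎

## 6 Conclusion

For ridge regression on any finite-dimensional feature map, the size of a distilled set is governed by the subspace with the most degrees of freedom per transmissible bit. The factor by which well-chosen inputs improve on the feature dimension is thus determined by what a single example can communicate, whether the inputs are continuous or discrete.

The result has several limits. The two bounds differ by a subpolynomial factor, and the upper bound uses labels that are longer by a factor $O(\log N)$. The proof gives existence and no efficient algorithm. The size is a worst case over target solutions, so a particular labeling may be easier. Finally, for an exact infinite-dimensional kernel, the theorem characterizes the reproduction of arbitrary training predictions. It does not characterize error $O(\lambda)$ when $d_\lambda\ll n$; our upper bound in that regime goes through random features.
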